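\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{Im}

\title{Obstructions to Closed-Form and Inversion Formulae for Some Anticommutator Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Motivated by a question of Bruda et al., we prove limits on explicit formulae for the anticommutator $\{A,B\}=AB+BA$, where $A$ is drawn from the Gaussian orthogonal ensemble (GOE) and $B$ is drawn independently from the palindromic Toeplitz ensemble (PTE) or the $k$-block circulant ensemble ($k$-BCE). Say that a function has a closed form if it is obtained by solving finitely many algebraic and linear differential equations. We show that neither the limiting moment series nor the limiting density has a closed form, although a single compositional inversion produces the former. Our main result is that once $c\sqrt N I$ is added to $B$, for any real $c\neq0$, no finite number of one-variable inversions and compositions, combined with algebraic and linear differential equations, produces the moment series. The same holds for an explicit $B$ with bounded limiting spectrum. Consequently the Nica--Speicher formula, which covers anticommutators of free variables with symmetric laws, has no counterpart built from these operations for general laws. We also show that the $2m$th moment of $\{\textup{GOE, PTE}\}$ is asymptotic to $2e^{3/2}(2m-1)!!$, which is $2e$ times the lower bound of Bruda et al.\ to leading order.
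\end{abstract}

\maketitle
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Background}
Wigner's semicircle law \cite{Wig} describes the spectrum of a large symmetric random matrix by an elementary formula. A few patterned ensembles are equally explicit. Massey, Miller and Sinsheimer \cite{MMS} proved that palindromic Toeplitz matrices have a Gaussian limiting spectrum, and Kolo\u{g}lu, Kopp and Miller \cite{KKM} proved that block circulant matrices have a limiting density equal to a Gaussian times a polynomial.

Bruda, Fang, Marquez, Miller, Prapashtica, Sharan, Son, Waheed and Wang \cite{BFM} investigated whether such formulae survive the anticommutator operation. They gave the moments and densities of $\{\textup{GOE, GOE}\}$ and $\{\textup{PTE, PTE}\}$ explicitly. For $\{\textup{GOE, $k$-BCE}\}$ they obtained a genus expansion. For $\{\textup{GOE, PTE}\}$ they showed that the $2m$th moment $M_{2m}$ is $\sigma_{m,0}$, where $\sigma_{0,s}=(2s-1)!!$ and
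\begin{equation}\label{eq:sigma}
\sigma_{n,s} \ = \ \sum_{j=1}^n\left(\sigma_{j-1,1}\,\sigma_{n-j,s}+\sigma_{j-1,0}\,\sigma_{n-j,s+1}\right),
\end{equation}
and that, with $C_m$ the Catalan number,
\begin{equation}\label{eq:oldbounds}
\sum_{i=0}^m\binom mi(2i-1)!! \ \leq \ M_{2m} \ \leq \ 4^m\,C_m\,(2m-1)!!.
\end{equation}
They asked in \cite[Section 2.3]{BFM} whether the generating function of the $\sigma_{n,s}$ has a closed form, which would give a formula for $M_{2m}$.

Free probability offers a weaker kind of formula. Sums and products of free variables are computed by applying algebraic operations and compositional inversions to one-variable power series. Nica and Speicher \cite[Corollary 1.4]{NS} found a formula of this kind for the commutator of any two free variables of nonzero variance. It also gives the anticommutator when both laws are symmetric \cite[Proposition 1.10]{NS}, and the difficulty of carrying out its inversions is one of the motivations of \cite{BFM}. The anticommutator of general laws was left open in \cite{NS}. It has since been described by coupled systems of equations \cite{Vas,BMS,FMNS,LS} and by sums over partitions and graphs \cite{FMNS,Per}. To our knowledge, a formula of the Nica--Speicher kind has been neither found nor ruled out.

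We show that both difficulties are unavoidable. For $\{\textup{GOE, PTE}\}$ and $\{\textup{GOE, $k$-BCE}\}$ the inversion cannot be removed, even with the help of special functions. After an arbitrarily small shift of the normalized spectrum of the second matrix, no finite number of inversions is enough.

Our tools come from differential Galois theory. The study of functions whose inverses cannot be written down goes back at least to Ritt \cite{Rit}. Klazar \cite{Kla} proved that the numbers of connected chord diagrams, which are the free cumulants of the Gaussian, satisfy no linear recurrence with polynomial coefficients. Kumbhakar and Srinivasan \cite{KS} describe the subfields of towers of linear differential equations and survey the earlier criteria for first order equations. These results concern classes of functions that are not closed under inversion, and the main new step here is to control a class that is. We use invariant differential forms as in Ax \cite{Ax} and, for non-abelian groups, Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}. We also use the jet argument of Pillay and Ziegler \cite{PZ}.

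\subsection{Preliminaries}
Throughout, $A_N$ is an $N\times N$ GOE matrix, with variance $1$ off the diagonal and $2$ on it, and $B_N$ is a real symmetric random matrix independent of $A_N$.

\begin{definition}
Let $\nu$ be a probability measure on $\R$ with finite moments $\alpha_j=\int t^j\,d\nu$. We say that $B_N$ has \textbf{limit law} $\nu$ if, for every $j$, the quantity $\frac1N\operatorname{Tr}(B_N/\sqrt N)^j$ tends to $\alpha_j$ in probability and its expectation also tends to $\alpha_j$. The \textbf{limiting expected moments} and the \textbf{moment series} of $\{A_N,B_N\}$ are
\begin{equation}
M_j \ = \ \lim_{N\to\infty}\frac{\mathbb{E}\left[\operatorname{Tr}\{A_N,B_N\}^j\right]}{N^{j+1}},\qquad M(z) \ = \ \sum_{m\geq0}M_{2m}z^m.
\end{equation}
\end{definition}

The PTE consists of symmetric Toeplitz matrices whose first row is a palindrome. The $k$-BCE consists of symmetric block circulant matrices with $k\times k$ blocks, where $k\geq1$ is fixed. In both, the free entries are i.i.d.\ with mean $0$, variance $1$ and finite moments. We need only their limit laws. By \cite{KKM}, the $k$-BCE has a limit law $\nu_k$ of variance $1$ with density
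\begin{equation}
f_k(t) \ = \ p_k(t)\,e^{-kt^2/2},
\end{equation}
where $p_k$ is an even polynomial. By \cite{MMS}, the PTE has the standard Gaussian limit law $\nu_1$. Statements about $\nu_k$ therefore cover the PTE as the case $k=1$.

Moment series may diverge, so we work in the field $\PP=\bigcup_n\C((z^{1/n}))$ of formal Puiseux series.

\begin{definition}\label{def:closed}
A series $\varphi\in\PP$ has a \textbf{closed form} if the differential field it generates over $\C(z)$ embeds, over $\C(z)$, in the last term of a chain of differential fields $\C(z)=K_0\subset\dots\subset K_n$ with constants $\C$, in which each $K_{i+1}$ is generated over $K_i$ by solutions of a nonzero algebraic or linear differential equation with coefficients in $K_i$. An analytic function has a closed form near $x_0$ if its Taylor series in $z=x-x_0$ does.
\end{definition}

This is a generous notion. It allows finite expressions involving algebraic functions, exponentials, logarithms, indefinite integrals, and error, Bessel and hypergeometric functions, nested to any depth. It includes every series whose coefficients satisfy a nontrivial linear recurrence with polynomial coefficients, convergent or not. We next allow inversion as well.

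\begin{definition}\label{def:inv}
Let $\Sc$ be the smallest subfield of $\PP$ that contains all series with a closed form and has the following properties.
\begin{enumerate}
\item It is closed under $d/dz$.
\item It contains every series that solves a nonzero algebraic or linear differential equation with coefficients in $\Sc$.
\item If $\varphi,\psi\in\Sc$ and $\psi\neq0$ has positive order, then the composition $\varphi\circ\psi$ and the compositional inverse $\psi^{\langle-1\rangle}$ lie in $\Sc$, for every choice of the roots involved.
\end{enumerate}
We say that the series in $\Sc$ have an \textbf{inversion formula}.
\end{definition}

Passing between a moment series and its $R$-transform or $S$-transform preserves $\Sc$, as does extracting the even coefficients of a series. Hence so do free additive convolution, free multiplicative convolution of laws with nonzero mean, and the commutator formula of \cite{NS}.

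\subsection{Results}
We begin by finding the true size of the moments in \eqref{eq:oldbounds}.

\begin{theorem}\label{thm:asymp}
Let $B_N$ have limit law $\nu_k$. The moments $M_j$ determine a unique probability measure $\mu$. For some $R$, it has a real analytic density $\rho$ on $(R,\infty)$, and
\begin{equation}
\rho(x) \ = \ 2e^{3k/2}f_k(x)\left(1+O(x^{-2})\right),\qquad M_{2m} \ = \ 2e^{3k/2}\alpha_{2m}\left(1+O(m^{-1})\right).
\end{equation}
In particular, $M_{2m}\sim2e^{3/2}(2m-1)!!$ for $\{\textup{GOE, PTE}\}$, and the ratio of $M_{2m}$ to the lower bound in \eqref{eq:oldbounds} tends to $2e$.
\end{theorem}

The next theorem answers the question of \cite{BFM} in the negative, with closed forms understood as in Definition \ref{def:closed}.

\begin{theorem}\label{thm:closed}
Let $B_N$ have limit law $\nu_k$.
\begin{enumerate}
\item The series $M(z)$ has no closed form. In particular, the moments $M_{2m}$ satisfy no nontrivial linear recurrence with polynomial coefficients.
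\item The density $\rho$ has no closed form near any point of $(R,\infty)$.
\item With $\sigma_{n,s}$ as in \eqref{eq:sigma}, there is no $s\geq0$ for which $\sum_n\sigma_{n,s}z^n$ has a closed form.
\end{enumerate}
\end{theorem}

For these ensembles $M(z)$ does have an inversion formula with a single inversion; see \eqref{eq:oneinv}. Our main result is that breaking the symmetry of $\nu_k$ by a shift destroys every such formula.

\begin{theorem}\label{thm:main}
The series $M(z)$ has no inversion formula in either of the following cases.
\begin{enumerate}
\item $B_N=B_N'+c\sqrt N\,I$, where $B_N'$ is drawn from the PTE or the $k$-BCE and $c\neq0$ is real.
\item The limit law of $B_N$ has density $e^t/(e-1)$ on $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:free}
There are bounded, self-adjoint, free random variables $a$ and $b$, with $a$ semicircular, such that the moment series of $ab+ba$ cannot be obtained from those of $a$ and $b$ by finitely many field operations and operations \textup{(1)--(3)} of Definition \ref{def:inv}.
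\end{corollary}

Thus the moment series needs no inversion for $\{\textup{GOE, GOE}\}$ and $\{\textup{PTE, PTE}\}$, needs exactly one for $\{\textup{GOE, PTE}\}$ and $\{\textup{GOE, $k$-BCE}\}$, and is out of reach of any finite number after the shift.

\begin{remark}
The restriction to one-variable operations is essential, since $M$ always satisfies the system \eqref{eq:system} of three coupled equations. Sums over combinatorial objects, such as \eqref{eq:trees}, are not excluded either. Theorem \ref{thm:main} concerns the moment series, and we make no claim about the density in those cases.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limiting Expected Moments of Anticommutators with GOE}

In this section we derive equations for $M$ and prove Theorem \ref{thm:asymp}. Systems of equations for general anticommutators appear in \cite{Vas,FMNS}. When one matrix is a GOE, a short direct argument gives the form we need.

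\subsection{Equations for the Moment Series}
Let $G(w)=\sum_{j\geq0}\alpha_jw^{-j-1}$ be the formal Cauchy transform of $\nu$.

\begin{proposition}\label{prop:system}
Let $B_N$ have limit law $\nu$. Then the limits $M_j$ exist and vanish for odd $j$. There are series
\begin{equation}\label{eq:roots}
r_1 \ = \ z^{-1/2}-\alpha_1+O(z^{1/2}),\qquad r_2 \ = \ -z^{-1/2}-\alpha_1+O(z^{1/2})
\end{equation}
in $\PP$ such that, with $g_i=G(r_i)$,
\begin{equation}\label{eq:system}
\begin{gathered}
2g_1 \ = \ -zM^2(r_1+3r_2),\qquad 2g_2 \ = \ -zM^2(3r_1+r_2),\\
2(M+1) \ = \ -zM^2(r_1^2+6r_1r_2+r_2^2).
\end{gathered}
\end{equation}
If $\nu$ is symmetric, then $r_2=-r_1$.
\end{proposition}

\begin{proof}
Odd moments vanish because $A_N$ and $-A_N$ have the same law. Condition on $B_N$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $B_N/\sqrt N$. By orthogonal invariance we may replace $\{A_N,B_N\}/N$ by the matrix with entries $a_{ij}(\lambda_i+\lambda_j)/\sqrt N$. Expand its expected $2m$th moment as a sum over closed walks. As in Wigner's argument, a contributing walk either traverses a tree with $m$ edges or visits at most $m$ vertices. Walks of the second kind contribute $O_m(N^{-2}\sum_i\lambda_i^{2m})$, and allowing repeated labels on the trees causes an error of the same size. By Jensen's inequality the empirical moments of the $\lambda_i$ are bounded in every $L^p$, $p<\infty$, so their products converge in mean. Hence
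\begin{equation}\label{eq:trees}
M_{2m} \ = \ \sum_{\mathcal{T}}\int\prod_{uv\text{ edge of }\mathcal{T}}(t_u+t_v)^2\prod_vd\nu(t_v),
\end{equation}
where $\mathcal{T}$ runs over rooted plane trees with $m$ edges.

Let $T(t)\in\C[t][[z]]$ be the generating function of the same sums with the root variable fixed at $t$. Integrating coefficientwise, we have $M=\int T\,d\nu$. Put $\beta=\int tT\,d\nu$ and $\gamma=\int t^2T\,d\nu$. Removing the first edge at the root gives
\begin{equation}\label{eq:T}
T(t) \ = \ 1+z\left(Mt^2+2\beta t+\gamma\right)T(t).
\end{equation}
Let $r_1,r_2$ be the roots in $t$ of $1-z(Mt^2+2\beta t+\gamma)$. They have the form \eqref{eq:roots}, and
\begin{equation}\label{eq:vieta}
2\beta \ = \ -M(r_1+r_2),\qquad z\gamma \ = \ 1+zMr_1r_2.
\end{equation}
By partial fractions,
\begin{equation}
zM(r_1-r_2)\,T(t) \ = \ \frac1{r_1-t}-\frac1{r_2-t}.
\end{equation}
Integrating this against $d\nu$ and against $t\,d\nu$ gives
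\begin{equation}
g_1-g_2 \ = \ zM^2(r_1-r_2),\qquad r_1g_1-r_2g_2 \ = \ -\tfrac12zM^2(r_1^2-r_2^2).
\end{equation}
Solving for $g_1$ and $g_2$ yields the first two equations of \eqref{eq:system}. Integrating \eqref{eq:T} gives $M=1+2z(M\gamma+\beta^2)$, and substituting \eqref{eq:vieta} yields the third. If $\nu$ is symmetric, then induction on the power of $z$ in \eqref{eq:T} shows that $T$ is even in $t$ and $\beta=0$.
\end{proof}

Suppose that $\nu$ is symmetric, and write $r=r_1$, $g=g_1$ and $x=z^{-1/2}$. Then \eqref{eq:system} becomes
\begin{equation}\label{eq:sym}
M \ = \ 2rg-1,\qquad x^2g \ = \ r(2rg-1)^2.
\end{equation}
In terms of $u=r^{-2}$ and $\Delta(u)=\sum_j\alpha_{2j}u^j=rg$, this says that
\begin{equation}\label{eq:oneinv}
M \ = \ 2\,\Delta\circ\Phi^{\langle-1\rangle}-1,\qquad \Phi(u) \ = \ \frac{u\,\Delta(u)}{(2\Delta(u)-1)^2},
\end{equation}
which is the semicircular case of \cite[Corollary 1.6]{NS}. For $\nu_k$ it gives $M_2=2$, $M_4=10+2/k^2$ and $M_6=66+38/k^2$. After normalizing the variance, these agree with \cite[Appendix E]{BFM}.

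\subsection{Growth of the Moments of the Anticommutator of GOE and PTE and of GOE and BCE}
Moment asymptotics for an equation like \eqref{eq:oneinv} can be approached through the calculus of divergent series \cite{Bor}. We argue through the density, which we also need in Section \ref{sec:obstructions}.

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
The sequence $(M_j)$ is a limit of moment sequences, so it is a moment sequence. H\"older's inequality in \eqref{eq:trees} gives $M_{2m}\leq16^m\alpha_{2m}$, so $\mu$ is unique by Carleman's condition. In this proof $G$ and $G_\mu$ denote the analytic Cauchy transforms of $\nu_k$ and $\mu$ on the upper half-plane. Put
\begin{equation}
D(w) \ = \ wG(w),\qquad H(w) \ = \ \frac{w\,(2D(w)-1)}{\sqrt{D(w)}}.
\end{equation}
For $y>1$, Jensen's inequality gives $D(iy)\geq y^2/(y^2+1)>1/2$, so $H(iy)$ lies on the positive imaginary axis. We claim that
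\begin{equation}\label{eq:analytic}
H(w)\,G_\mu(H(w)) \ = \ 2D(w)-1\qquad(w=iy,\ y>1).
\end{equation}
First replace $\nu_k$ by its conditional law on $[-n,n]$, which is symmetric with variance at most $1$. Then all the series converge, so \eqref{eq:sym} gives \eqref{eq:analytic} for large $y$, and analyticity extends it to all $y>1$. As $n\to\infty$, the corresponding measures converge to $\mu$ in moments by \eqref{eq:trees}, and hence weakly. This proves the claim.

Moving the contour in $G(w)=\int f_k(t)(w-t)^{-1}dt$ to $\im t=-3$ continues $G$ across the real axis. It also shows that, uniformly for $\im w\geq-2$ as $|w|\to\infty$,
\begin{equation}
D(w) \ = \ 1+w^{-2}+O(|w|^{-4}),\qquad H(w) \ = \ w+\frac3{2w}+O(|w|^{-3}).
\end{equation}
Let $R$ be large. By Rouch\'e's theorem, for $\im x>-1$ and $|x|>R$ the equation $H(w)=x$ has exactly one solution $w(x)$ within distance $1/2$ of $x$. It is analytic in $x$, and $w(x)=x-3/(2x)+O(|x|^{-3})$. By \eqref{eq:analytic} and analytic continuation, $xG_\mu(x)=2D(w(x))-1$ for $\im x>0$ and $|x|>R$. Thus $\mu$ has the real analytic density
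\begin{equation}\label{eq:rho}
\rho(x) \ = \ -\frac{2}{\pi x}\im D(w(x))\qquad(x>R).
\end{equation}

For real $x>R$ write $w(x)=s+it$ and $\varepsilon=\im D(w(x))$. We have $w(x)=x\,\chi(D(w(x)))$, where $\chi(v)=\sqrt v/(2v-1)$. The function $\chi$ is real on the real axis near $1$, and $\chi'(1)=-3/2$. Hence
\begin{equation}\label{eq:imw}
t \ = \ -\left(\tfrac32+o(1)\right)x\,\varepsilon.
\end{equation}
Cauchy's estimate gives $D'=O(x^{-3})$ between $s$ and $s+it$. Therefore
\begin{equation}
\varepsilon \ = \ \im D(s)+O(x^{-3}|t|) \ = \ -\pi sf_k(s)+O(x^{-2}|\varepsilon|).
\end{equation}
Since $s^2=x^2-3+O(x^{-2})$, we obtain $\varepsilon=-\pi e^{3k/2}xf_k(x)(1+O(x^{-2}))$. With \eqref{eq:rho}, this proves the estimate for $\rho$.

As $\mu$ is symmetric, it follows that $M_{2m}=2e^{3k/2}\alpha_{2m}+O(\alpha_{2m-2})+O(R^{2m})$. Both errors are $O(\alpha_{2m}/m)$, because $f_k$ is a Gaussian times a polynomial. Finally,
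\begin{equation}
\frac1{(2m-1)!!}\sum_{i=0}^m\binom mi(2i-1)!! \ = \ \sum_{j=0}^m\frac1{j!}\prod_{l=0}^{j-1}\frac{m-l}{2m-1-2l} \ \longrightarrow \ e^{1/2}
\end{equation}
by dominated convergence, since every factor in the product is at most $1$. This gives the ratio $2e$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Obstructions to Formulae for Anticommutator Ensembles}\label{sec:obstructions}

We first translate formulae into fields. We then attach two differential forms to each evaluation $(r,G(r))$ of the Cauchy transform. These forms obey the structure equation of the non-abelian affine group, and this restricts the ways in which the evaluation can arise in a formula. The symmetric equations \eqref{eq:sym} involve one evaluation. The system \eqref{eq:system} involves two, and we show that in the cases of Theorem \ref{thm:main} no formula reaches both.

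\subsection{Preliminaries}
We use the following facts from \cite[Chapter 1]{PS}. Let $K$ be a differential field with constants $\C$. Every linear system over $K$ has a Picard--Vessiot extension $E$, generated by a fundamental matrix and having no new constants, and $E$ is unique up to isomorphism over $K$. Its Galois group is a linear algebraic group, connected if $K$ is algebraically closed, and the Galois correspondence holds. The Lie algebra $\g$ of this group consists of the $K$-derivations of $E$ that commute with the given derivation. A $\C$-basis of $\g$ is an $E$-basis of the space of all $K$-derivations of $E$.

Fix an algebraically closed differential field $\UU\supset\PP$ with constants $\C$ in which every linear system has a fundamental matrix. Such a field is obtained by repeatedly adjoining Picard--Vessiot extensions. A bar denotes algebraic closure in $\UU$. For nonconstant $x\in\UU$ put $\partial_xy=y'/x'$.

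\begin{definition}
A \textbf{$\partial$-field} is an algebraically closed field $K$ with $\C\subsetneq K\subset\UU$ that is stable under $\partial_x$ for one, and hence every, $x\in K\setminus\C$. It is \textbf{closed} if it also contains the entries of every solution in $\UU$ of every system $\partial_xY=ZY$ with $Z$ a matrix over $K$. For a set $S\not\subset\C$, we write $\cl(S)$ for the smallest closed field containing $S$.
\end{definition}

If two $\partial$-fields $K'$ and $K''$ share a nonconstant element, then $K'\cap K''$ and $\overline{K'K''}$ are $\partial$-fields.

A \textbf{basic step} is an extension $K\subset\overline E$, where $K$ is a $\partial$-field and $E$ is a Picard--Vessiot extension of $K$ with $\dim\g=1$ or $\g=[\g,\g]$. Refining the derived series of a connected linear algebraic group gives a subnormal series of connected groups whose quotients are one-dimensional or perfect. By the Galois correspondence, if $K_0$ is a $\partial$-field, then every finite subset of $\cl(K_0)$ lies in the last term of a chain $K_0\subset\dots\subset K_n$ of basic steps.

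\begin{definition}
The \textbf{constructible} fields are those obtained by finitely many applications of the following rules.
\begin{enumerate}
\item For every nonconstant $x\in\UU$, the field $\cl(x)$ is constructible.
\item If $K'$ and $K''$ are constructible and $K'\cap K''\neq\C$, then $\cl(K'\cup K'')$ is constructible.
\end{enumerate}
\end{definition}

This definition has no preferred independent variable, which is what lets it accommodate inversion.

\begin{lemma}\label{lem:translate}
If $\varphi\in\PP$ has a closed form, then $\varphi\in\cl(z)$. If $\varphi$ has an inversion formula, then $z$ and $\varphi$ lie in a common constructible field.
\end{lemma}

\begin{proof}
Substituting for $z$ a nonzero series of positive order, with a compatible choice of roots, defines an automorphism $\tau$ of $\PP$. These substitutions form a group, and $\tau(\varphi')=\partial_{\tau z}(\tau\varphi)$.

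Let $\varphi$ have a closed form, and let $F$ be the differential field it generates over $\C(z)$. Enlarge the chain in Definition \ref{def:closed} so that each step is a Picard--Vessiot extension. Then so is each step $FK_i\subset FK_{i+1}$. By uniqueness of such extensions, $\tau|_F$ extends step by step to a differential embedding of $K_n$ in $(\UU,\partial_{\tau z})$. By induction the image of each $K_i$ lies in $\cl(\tau z)$. Hence $\tau\varphi\in\cl(\tau z)$, and taking $\tau$ to be the identity proves the first claim.

Write $x\sim y$ if $x$ and $y$ lie in a common constructible field. By rule (2), this is an equivalence relation on nonconstant elements. Let $\Sc'$ be the set of $\varphi\in\PP$ such that $\tau z\sim\tau\varphi$ for every substitution $\tau$. It contains all series with a closed form. Finitely many constructible fields containing $\tau z$ lie in a single one, so $\Sc'$ is a field with properties (1) and (2) of Definition \ref{def:inv}. Now let $\varphi,\psi\in\Sc'$, and let $\pi$ be a substitution with $\pi z=\psi$. Then $\varphi\circ\psi=\pi\varphi$ and $\psi^{\langle-1\rangle}=\pi^{-1}z$, and
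\begin{equation}
\tau\pi\varphi \ \sim \ \tau\pi z \ = \ \tau\psi \ \sim \ \tau z,\qquad \tau\pi^{-1}z \ \sim \ \tau\pi^{-1}\psi \ = \ \tau z.
\end{equation}
So $\Sc'$ has property (3) as well, and $\Sc\subset\Sc'$.
\end{proof}

The following lemma controls the overlap of the two fields in rule (2). It is proved in Appendix \ref{app:disjoint}.

\begin{lemma}\label{lem:disjoint}
If $K'$ and $K''$ are constructible and $K'\cap K''\neq\C$, then they are linearly disjoint over $K'\cap K''$.
\end{lemma}

Let $\Omega=\Omega_{\UU/\C}$ be the space of K\"ahler differentials, with exterior derivative $d$. For a field $\C\subset K\subset\UU$, let $V(K)$ be the $\UU$-span of $dK$. Its dimension is the transcendence degree of $K$ over $\C$, and $dy\in V(K)$ if and only if $y\in\overline K$. Also $\Omega/V(J)=\Omega_{\UU/J}$, and $V(K)/V(J)=\UU\otimes_K\Omega_{K/J}$ for $J\subset K$. Spans and linear independence of forms are over $\UU$ unless stated otherwise.

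Let $\NN$ be the kernel of the linear map $\Omega\to\UU$ given by $dy\mapsto y'$. For any field $F\supsetneq\C$ of finite transcendence degree,
\begin{equation}\label{eq:dimN}
\dim\left(\NN\cap V(F)\right) \ = \ \operatorname{trdeg}_\C F-1.
\end{equation}
For nonconstant $x$, the Lie derivative $\LL_x$ is defined by $\LL_x(a\,db)=(\partial_xa)\,db+a\,d(\partial_xb)$. It preserves $V(K)$ whenever $K$ is a $\partial$-field containing $x$. An element killed by $\LL_x$ is called \textbf{horizontal}.

\begin{lemma}\label{lem:horizontal}
Fix a nonconstant $x$. Let $J$ be $\C$ or a $\partial$-field containing $x$, and work in $\Omega/V(J)$.
\begin{enumerate}
\item Horizontal elements that are linearly independent over $\C$ are linearly independent over $\UU$. Any $\LL_x$-stable subspace of the span of finitely many horizontal elements is spanned by $\C$-linear combinations of them.
\item If $K$ is a closed field containing $J$ and $x$, then every horizontal element of $V(K)/V(J)$ lies in $\Omega_{K/J}$.
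\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply $\LL_x$ to a shortest linear relation with one coefficient equal to $1$, or to the reduced echelon basis of the subspace. In both cases all the coefficients must have derivative zero. For (2), expand the element in a $K$-basis of $\Omega_{K/J}$. Since $\LL_x$ preserves $\Omega_{K/J}$, horizontality implies that the finitely many nonzero coefficients solve a linear differential system over $K$. Hence they lie in $K$.
\end{proof}

\subsection{Differential Forms Attached to a Cauchy Transform}

\begin{definition}
Let $P,Q\in\C(w)$. The equation
\begin{equation}\label{eq:ode}
y'(w) \ = \ P(w)\,y(w)+Q(w)
\end{equation}
is \textbf{admissible} if it has no algebraic solution and $y'=Py$ has no nonzero algebraic solution. A \textbf{point} of the equation is a pair $(r,g)\in\UU^2$ with $r$ nonconstant and $\partial_rg=P(r)g+Q(r)$.
\end{definition}

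For a point of an admissible equation, $g$ is transcendental over $\C(r)$, and every closed field containing $r$ contains $g$.

\begin{lemma}\label{lem:admissible}
Let $\nu$ have density $f_k(t-c)$ with $c\in\R$, or density $e^t/(e-1)$ on $[0,1]$. Write this density on its support as $p(t)e^{v(t)}$, where $p$ is a polynomial and $v(t)=-k(t-c)^2/2$ or $v(t)=t$ respectively. Then the formal and the analytic Cauchy transforms of $\nu$ satisfy one admissible equation with real coefficients, in which $P=p'/p+v'$.
\end{lemma}

\begin{proof}
The homogeneous solution $pe^v$ is not algebraic. If \eqref{eq:ode} had an algebraic solution, then averaging its conjugates would give a rational one. So it suffices to find the equation and to exclude rational solutions.

In the first case $G=pG_0+q$, where $q$ is a real polynomial and $G_0$ is the Cauchy transform of $e^{v(t)}dt$. Integration by parts gives $G_0'=-k(w-c)G_0+\sqrt{2\pi k}$. A rational solution of this equation can have no finite pole, and degrees rule out a polynomial. The substitution $y\mapsto py+q$ gives the required equation for $G$.

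In the second case $G'=G+\frac1{e-1}\left(\frac1w-\frac e{w-1}\right)$. There is no rational solution, because $y'-y$ cannot have a simple pole when $y$ is rational. In both cases the identities also hold coefficientwise for the formal series.
\end{proof}

Fix an admissible equation. Given a point $(r,g)$, choose $h\in\UU\setminus\{0\}$ with $\partial_rh=P(r)h$, and define
\begin{equation}\label{eq:forms}
\eta \ = \ P(r)\,dr-\frac{dh}h,\qquad \theta \ = \ \frac{dg-(P(r)g+Q(r))\,dr}{h}.
\end{equation}
Both forms lie in $\NN$, and a direct computation gives
\begin{equation}\label{eq:MC}
d\eta \ = \ 0,\qquad d\theta \ = \ \eta\wedge\theta.
\end{equation}
By Cartan's formula, $\eta$ and $\theta$ are therefore horizontal for every $\LL_x$.

\begin{lemma}\label{lem:indep}
Let $J$ be $\C$ or a $\partial$-field. If $r\notin J$, then $\eta$ and $\theta$ are linearly independent modulo $V(J)$.
\end{lemma}

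\begin{proof}
Otherwise Lemma \ref{lem:horizontal}(1) gives $\eta\in V(J)$, or $\theta-b\eta\in V(J)$ for some $b\in\C$. Let $\delta$ be the $J$-derivation of $\overline{J(r)}$ with $\delta r=1$. In the first case $dh=P(r)h\,dr$ in $\Omega_{\UU/J}$, so $h\in\overline{J(r)}$ and $\delta h=P(r)h$. In the second case put $\tilde g=g+bh$. Then $d\tilde g=(P(r)\tilde g+Q(r))\,dr$ in $\Omega_{\UU/J}$, so $\tilde g\in\overline{J(r)}$ and $\delta\tilde g=P(r)\tilde g+Q(r)$.

In either case the solution is an algebraic function of $r$ and of finitely many algebraically independent parameters from $J$, and $\delta$ is the partial derivative in $r$. Giving the parameters generic complex values contradicts admissibility.
\end{proof}

The next lemma says that a basic step cannot produce a point unless its first coordinate is already present.

\begin{lemma}\label{lem:step}
Let $K\subset\overline E$ be a basic step, and let $(r,g)$ be a point with $r,g\in\overline E$. Then $r\in K$.
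\end{lemma}

\begin{proof}
Suppose that $r\notin K$. Fix $x\in K\setminus\C$ and work modulo $V(K)$. Let $W\subset\Omega_{E/K}$ be the $\C$-space of forms that take constant values on $\g$. Then $\dim_\C W=\dim\g$, and $W$ spans $V(E)/V(K)$. Its elements are horizontal because $\g$ commutes with $\partial_x$. By Lemma \ref{lem:horizontal}(1), $W$ contains every horizontal element of $V(E)/V(K)$.

In particular $\theta\in W$, and $\theta\neq0$ by Lemma \ref{lem:indep}. Both $\theta$ and $h\theta$ now lie in $\Omega_{\overline E/K}$, so $h\in\overline E$. Hence $\eta\in W$ as well, and Lemma \ref{lem:indep} gives $\dim\g\geq2$. On the other hand, $\eta([\xi,\xi'])=-d\eta(\xi,\xi')=0$ for all $\xi,\xi'\in\g$, so $\g\neq[\g,\g]$. This contradicts the definition of a basic step.
\end{proof}

The same is true of rule (2). This is where the non-abelian equation \eqref{eq:MC} is essential. The analogous statement for the exponential fails, since $e^{x+y}=e^xe^y$.

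\begin{lemma}\label{lem:amalgam}
Let $K'$ and $K''$ be constructible fields with $K'\cap K''\neq\C$, and let $(r,g)$ be a point with $r,g\in\overline{K'K''}$. Then $r\in K'$ or $r\in K''$.
\end{lemma}

\begin{proof}
Suppose that $r$ lies in neither field. Put $J=K'\cap K''$, fix $x\in J\setminus\C$, and work modulo $V(J)$. By Lemma \ref{lem:disjoint},
\begin{equation}
V(K'K'')/V(J) \ = \ V'\oplus V'',\qquad V'=V(K')/V(J),\quad V''=V(K'')/V(J),
\end{equation}
and both summands are stable under $\LL_x$. Decompose $\theta=\theta'+\theta''$ accordingly. The two components are horizontal, so Lemma \ref{lem:horizontal}(2) gives $\theta'\in\Omega_{K'/J}$ and $\theta''\in\Omega_{K''/J}$. Thus $\theta$ and $h\theta$ both lie in $\Omega_{\overline{K'K''}/J}$. Since $\theta\neq0$ by Lemma \ref{lem:indep}, we get $h\in\overline{K'K''}$. So we may also decompose $\eta=\eta'+\eta''$.

We have $d\theta'\in\bigwedge^2V'$ and $d\theta''\in\bigwedge^2V''$. The mixed component of $d\theta=\eta\wedge\theta$ therefore reads
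\begin{equation}
\eta'\otimes\theta''-\theta'\otimes\eta'' \ = \ 0\qquad\text{in }V'\otimes V''.
\end{equation}
As $r\notin K''$, Lemma \ref{lem:indep} shows that $\eta'$ and $\theta'$ are linearly independent. Hence $\eta''=\theta''=0$, which means that $\eta,\theta\in V(K')$. This contradicts Lemma \ref{lem:indep}, because $r\notin K'$.
\end{proof}

Finally we compare two points $(r_1,g_1)$ and $(r_2,g_2)$, with associated $h_i,\eta_i,\theta_i$. We call them \textbf{separated} if $\eta_1\neq\eta_2$.

\begin{lemma}\label{lem:criterion}
For the equations of Lemma \ref{lem:admissible}, two points are separated whenever $v(r_1)-v(r_2)$ is nonconstant.
\end{lemma}

\begin{proof}
Put $s=v(r_1)-v(r_2)$ and $y=h_1p(r_2)/(h_2p(r_1))$. Then $\eta_1-\eta_2=ds-dy/y$. If this vanished, then $y$ would be a nonzero algebraic function of $s$ equal to its own derivative, which is impossible.
\end{proof}

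\begin{lemma}\label{lem:separated}
Let $(r_1,g_1)$ and $(r_2,g_2)$ be separated points.
\begin{enumerate}
\item The forms $\theta_1,\theta_2$ are linearly independent modulo the span of $\eta_1,\eta_2$.
\item If $K$ is closed and $V(K)$ contains a nonzero element of the span of $\theta_1,\theta_2$, then $r_1\in K$ or $r_2\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{lem:horizontal}(1), it suffices to consider relations with constant coefficients. By Lemma \ref{lem:indep} we have $d\theta_i\neq0$, so neither $\theta_i$ lies in the span of $\eta_1,\eta_2$. The only remaining possibility is $\theta_2=b\theta_1+\eta_0$, with $b\in\C\setminus\{0\}$ and $\eta_0\in\C\eta_1+\C\eta_2$. Applying $d$ and using \eqref{eq:MC} gives
\begin{equation}
b\,(\eta_1-\eta_2)\wedge\theta_1 \ = \ \eta_2\wedge\eta_0.
\end{equation}
Since $\theta_1$ is outside the span of $\eta_1,\eta_2$, this forces $\eta_1=\eta_2$, a contradiction.

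(2) Take $x\in K\setminus\C$. By Lemma \ref{lem:horizontal}(1), $V(K)$ contains a form $\omega=b_1\theta_1+b_2\theta_2$ with constants $b_i$ and, say, $b_1\neq0$. By Lemma \ref{lem:horizontal}(2) we have $\omega\in\Omega_{K/\C}$, so
\begin{equation}
d\omega \ = \ b_1\,\eta_1\wedge\theta_1+b_2\,\eta_2\wedge\theta_2 \ \in \ \textstyle\bigwedge^2V(K).
\end{equation}
By (1), some linear functional on $\Omega$ is $1$ on $\theta_1$ and $0$ on $\theta_2,\eta_1,\eta_2$. Contracting $d\omega$ with it shows that $\eta_1\in V(K)$. Hence $r_1\in K$ by Lemma \ref{lem:indep}.
\end{proof}

\subsection{Closed Forms for the Anticommutator of GOE and PTE and of GOE and BCE}

\begin{proposition}\label{prop:onepoint}
Let $(r,g)$ be a point of an admissible equation, and let $x$ be nonconstant. If $g$ is algebraic over $\C(x,r)$, then $r\notin\cl(x)$.
\end{proposition}

\begin{proof}
Otherwise $r,g\in K_n$ for a chain of basic steps starting at $K_0=\overline{\C(x)}$. Take $n$ minimal. Then $n\geq1$, because $r$ and $g$ are algebraically independent. Lemma \ref{lem:step} gives $r\in K_{n-1}$. As $x\in K_{n-1}$, we also get $g\in K_{n-1}$, contradicting minimality.
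\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
We use the equation of Lemma \ref{lem:admissible} for $\nu_k$, so $c=0$.

(1) The pair $(r,g)$ in \eqref{eq:sym} is a point, and the second equation there shows that $g$ is algebraic over $\C(x,r)$. By Proposition \ref{prop:onepoint}, $r\notin\cl(x)=\cl(z)$. But \eqref{eq:sym} also gives $r^2=(M+1)/(2zM^2)$. Hence $M\notin\cl(z)$, and Lemma \ref{lem:translate} applies.

(2) For real $x>R$, let $r_1=w(x)$ and $g_1=G(w(x))$, as in the proof of Theorem \ref{thm:asymp}. Let $r_2$ and $g_2$ be their complex conjugates. We regard these real analytic functions as elements of $\PP$ through their Taylor series at a point $x_0>R$. The equation has real coefficients, so both pairs are points. Both satisfy
\begin{equation}\label{eq:bothpoints}
x^2g_i \ = \ r_i(2r_ig_i-1)^2.
\end{equation}
By \eqref{eq:imw} and the estimate for $\varepsilon$, the function $r_1^2-r_2^2=4ist$ is nonzero for large $x$ and tends to $0$. It is therefore nonconstant, and the points are separated by Lemma \ref{lem:criterion}.

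By \eqref{eq:bothpoints}, the field $F=\C(x,r_1,g_1,r_2,g_2)$ has transcendence degree at most $3$. By \eqref{eq:dimN} and Lemma \ref{lem:separated}(1), $\NN\cap V(F)$ is spanned by $\theta_1$ and $\theta_2$. By \eqref{eq:rho}, $\rho=(r_2g_2-r_1g_1)/(\pi ix)$ lies in $F$. It is transcendental over $\C(x)$, since it is nonzero and decays faster than any power of $x$. Thus $d\rho-(\partial_x\rho)\,dx$ is a nonzero element of the span of $\theta_1,\theta_2$.

If $\rho$ had a closed form near $x_0$, this element would lie in $V(\cl(x))$. Lemma \ref{lem:separated}(2) would then put $r_1$ or $r_2$ in $\cl(x)$. In view of \eqref{eq:bothpoints}, this contradicts Proposition \ref{prop:onepoint}.

(3) Put $F_s=\sum_n\sigma_{n,s}z^n$. The recurrence \eqref{eq:sigma} says that
\begin{equation}
F_s \ = \ (2s-1)!!+z\left(F_1F_s+F_0F_{s+1}\right).
\end{equation}
Comparison with \eqref{eq:T} shows that $F_s=\int t^{2s}T\,d\nu_1$, so $F_0=M$. The case $s=0$ gives $F_1=(M-1)/(2zM)$, and inductively $F_s\in\C(z,M)$ for all $s$. Moreover $\sigma_{n,s}\geq\sigma_{n-1,s+1}\geq\dots\geq(2n+2s-1)!!$, so $F_s$ diverges and is transcendental over $\C(z)$. Hence $M$ is algebraic over $\C(z,F_s)$. Since $M\notin\cl(z)$, also $F_s\notin\cl(z)$.
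\end{proof}

\subsection{Inversion Formulae for Ensembles Without Spectral Symmetry}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both cases the limit law $\nu$ is covered by Lemma \ref{lem:admissible}, so the pairs $(r_1,g_1)$ and $(r_2,g_2)$ of Proposition \ref{prop:system} are points of an admissible equation. In case (1) we have $\alpha_1=c$, and \eqref{eq:roots} gives
\begin{equation}
v(r_1)-v(r_2) \ = \ -\frac k2(r_1-r_2)(r_1+r_2-2c) \ = \ 4kc\,z^{-1/2}+O(1).
\end{equation}
In case (2) we have $v(r_1)-v(r_2)=2z^{-1/2}+O(1)$. By Lemma \ref{lem:criterion} the points are separated. This is the only use of the hypothesis $c\neq0$. By \eqref{eq:system},
\begin{equation}\label{eq:coupling}
(3r_1+r_2)\,g_1 \ = \ (r_1+3r_2)\,g_2,
\end{equation}
and by \eqref{eq:roots} all four factors are nonzero. Suppose that $M$ has an inversion formula.

\medskip\noindent\emph{Step 1: some constructible field contains $r_1$ and $r_2$.}
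By Lemma \ref{lem:translate}, a constructible field $K$ contains $z$ and $M$. The last equation of \eqref{eq:system} shows that $r_1^2+6r_1r_2+r_2^2\in K$. With the other two equations, it follows that $r_2,g_1,g_2$ are algebraic over $K(r_1)$. So $\theta_1$ and $\theta_2$ are both multiples of $dr_1$ modulo $V(K)$. They are linearly independent in $\Omega$, so $V(K)$ contains a nonzero element of their span. By Lemma \ref{lem:separated}(2), $K$ contains one of $r_1,r_2$, and therefore both.

\medskip
Among the constructible fields containing $r_1$ and $r_2$, let $K$ now be one obtained with the fewest applications of the rules. It contains $F=\C(r_1,g_1,r_2,g_2)$. Write $K=\cl(K_0)$, where $K_0=\overline{\C(x)}$ or $K_0=\overline{K'K''}$ according to the last rule used.

\medskip\noindent\emph{Step 2: $F\subset K_0$.}
Choose a chain of basic steps $K_0\subset\dots\subset K_n$ with $F\subset K_n$ and $n$ minimal, and suppose that $n\geq1$. By Lemma \ref{lem:step}, $r_1,r_2\in K_{n-1}$. By \eqref{eq:coupling}, $g_2=\lambda g_1$ for a nonzero $\lambda\in\C(r_1,r_2)$. Minimality of $n$ then gives $g_1\notin K_{n-1}$. Modulo $V(K_{n-1})$ we have
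\begin{equation}
\theta_1 \ = \ \frac{dg_1}{h_1} \ \neq \ 0,\qquad \theta_2 \ = \ \frac{\lambda\,dg_1}{h_2} \ = \ \frac{\lambda h_1}{h_2}\,\theta_1.
\end{equation}
Both forms are horizontal, so $\lambda h_1/h_2$ is a constant. Hence $h_1/h_2\in F$, and by \eqref{eq:forms} the form $\eta_1-\eta_2$ lies in $\NN\cap V(F)$. So do $\theta_1$ and $\theta_2$, and these three forms are linearly independent by Lemma \ref{lem:separated}(1). But $F$ has transcendence degree at most $3$ by \eqref{eq:coupling}, which contradicts \eqref{eq:dimN}. Thus $n=0$.

\medskip\noindent\emph{Step 3: the contradiction.}
Since $r_1$ and $g_1$ are algebraically independent, $K_0$ is not of the form $\overline{\C(x)}$. So $K_0=\overline{K'K''}$, where $K'$ and $K''$ are constructible and $J=K'\cap K''\neq\C$. By Lemma \ref{lem:amalgam}, each $r_i$ lies in $K'$ or in $K''$. By the choice of $K$, neither field contains both. Renaming the fields if necessary, we have
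\begin{equation}
r_1,g_1\in K',\qquad r_2,g_2\in K'',\qquad r_1\notin K'',\qquad r_2\notin K'.
\end{equation}
The element $r_1$ is transcendental over $K''$. By \eqref{eq:coupling}, $g_1$ is a rational function of $r_1$ over $K''$ with a pole at $-r_2/3$, since $r_2g_2\neq0$. Hence $1,r_1,g_1$ are linearly independent over $K''$. Now rewrite \eqref{eq:coupling} as
\begin{equation}\label{eq:linear}
3r_1g_1 \ = \ (3r_2g_2)\cdot1+g_2\cdot r_1-r_2\cdot g_1.
\end{equation}
The four elements $1,r_1,g_1,r_1g_1$ of $K'$ are linearly dependent over $K''$. By Lemma \ref{lem:disjoint} they are linearly dependent over $J$. The expression of $r_1g_1$ in terms of $1,r_1,g_1$ over $K''$ is unique, so the coefficients in \eqref{eq:linear} lie in $J$. In particular $r_2\in J\subset K'$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Let $a$ be standard semicircular, and let $b$ be free from $a$ with density $e^t/(e-1)$ on $[0,1]$. The moment series of $a$ is algebraic, and that of $b$ satisfies a linear differential equation by Lemma \ref{lem:admissible}. Both lie in $\Sc$, and hence so does everything obtained from them by the stated operations.

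Take $B_N/\sqrt N$ to be the diagonal matrix of quantiles of the law of $b$. Wigner matrices are asymptotically free from uniformly bounded deterministic matrices with a limiting distribution \cite[Section 5.4]{AGZ}. So the moment series of $ab+ba$ is $M(z^2)$, with $M$ as in Theorem \ref{thm:main}(2). If it lay in $\Sc$, then substituting $z^{1/2}$ would give $M\in\Sc$, contrary to that theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Linear Disjointness}\label{app:disjoint}

The argument below adapts the jet method of Pillay and Ziegler \cite{PZ}.

\begin{proof}[Proof of Lemma \ref{lem:disjoint}]
Put $J=K'\cap K''$ and fix $x\in J\setminus\C$. Every finite subset of a constructible field lies in a $\partial$-subfield of finite transcendence degree. Indeed, this property passes to composita of $\partial$-fields with a common nonconstant element and to Picard--Vessiot extensions. It follows that a finite subset of $K'$, together with all its $\partial_x$-derivatives, generates a finitely generated field over $\C$. After adjoining the inverse of a common denominator to a set of generators, we see that any finite subset of $K'$ is contained in a tuple $a=(a_1,\dots,a_n)$ from $K'$ with
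\begin{equation}
\partial_xa_i \ = \ s_i(a),\qquad s_i\in\C[X]=\C[X_1,\dots,X_n].
\end{equation}
Let $I\subset K''[X]$ be the ideal of polynomials vanishing at $a$. It suffices to show that $I$ is generated by polynomials with coefficients in $J$, for then the map $J[a]\otimes_JK''\to K''[a]$ is injective.

Let $\mathcal{D}$ be the derivation of $\UU[X]$ that acts by $\partial_x$ on coefficients and sends $X_i$ to $s_i(X)$. For every polynomial $f$ we have $(\mathcal{D}f)(a)=\partial_x(f(a))$. Hence $\mathcal{D}$ preserves the maximal ideal $\mathfrak m=(X_1-a_1,\dots,X_n-a_n)$ and the ideal $\tilde I=I\,\UU[X]\subset\mathfrak m$.

Fix $m\geq1$. The finite-dimensional space $\UU[X]/\mathfrak m^m$ has a basis of monomials in the $X_i-a_i$. In this basis, $\mathcal{D}f=0$ is a linear differential system with coefficients in $K'$. As $K'$ is closed, the space has a basis that is killed by $\mathcal{D}$ and is represented by polynomials in $K'[X]$. By the argument of Lemma \ref{lem:horizontal}(1), the $\mathcal{D}$-stable subspace $(\tilde I+\mathfrak m^m)/\mathfrak m^m$ is spanned by $\C$-linear combinations of this basis. Therefore $\tilde I+\mathfrak m^m$ is preserved by every field automorphism of $\UU$ over $K'$, acting on coefficients.

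The ideal $I$ is prime and $K''$ is algebraically closed, so $\tilde I$ is prime. Krull's intersection theorem gives $\tilde I=\bigcap_m(\tilde I+\mathfrak m^m)$. Hence $\tilde I$ is preserved by the same automorphisms, and they fix its reduced Gr\"obner basis for any chosen monomial order. Their fixed field is $K'$, so the coefficients of this basis lie in $K'$. They also lie in $K''$, because it is the reduced Gr\"obner basis of $I$. Thus they lie in $J$.
\end{proof}

\end{document}
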